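# Multipliers for Critical Points of Vector Valued Functions and a Characterization of Asplund Spaces

Claude

*Autonomous unpublished manuscript*

We consider a locally Lipschitz function on a complete metric space, with values in an Asplund space ordered by a closed convex cone whose interior may be empty. We prove that every critical point in the sense of Degiovanni, Lucchetti and Ribarska is a limit of almost critical points of scalarizations by positive functionals of norm one. Under a qualification condition, we compute the vector weak slope exactly from the scalar ones. Both results fail for every nontrivial normal cone in every Banach space which is not Asplund.

*Keywords:* Pareto equilibrium, weak slope, Lagrange multipliers, Asplund space

*2020 Mathematics Subject Classification:* 58E05, 58E17, 49J52, 46B22

## 1. Introduction

A Pareto equilibrium of finitely many smooth functions can be described in two ways: no direction decreases all of them, or some convex combination of them is stationary. The equivalence is a separation argument in the tangent space. It underlies Smale's Morse theory for several functions [22], and it provides the weights which Economics reads as prices. The same argument works for locally Lipschitz functions on Banach spaces when criticality is measured by Clarke's derivative, which is convex in the direction (see [4], and [17] for the corresponding min–max theory).

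The weak slope [5, 8, 14, 15] gives a finer notion of critical point, which makes sense on any metric space. Degiovanni, Lucchetti and Ribarska [7] extended it to functions $f$ with values in a Banach space $Y$ ordered by a cone $P$. Their slope $|d_{P_0}f|$ measures how fast $f$ can be deformed along a prescribed set $P_0\subset P$. They proved a Mountain pass theorem and a Ljusternik–Schnirelman theorem, allowing $P$ to have empty interior, as in $L^p$ (see also [16]).

Their critical points are equilibria in the first sense. The link with scalar critical points recorded in [7] is the inequality $|d_{P_0}f|\le\min_i|df_i|$, valid for $P=\mathbb R^n_+$ and $P_0=(1,\dots,1)+P$. It gives no information at a critical point of $f$, and there is no tangent space in which to separate.

We show that the second description survives nevertheless. In the case just mentioned, for locally Lipschitz functions on a complete metric space, we obtain
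$$|d_{P_0}f|(x)=\min\Big\{\Big|d\Big(\sum_i\lambda_if_i\Big)\Big|(x):\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.\tag{1}$$

More generally, let $Y$ be an Asplund space, $P$ any closed convex cone and $f$ locally Lipschitz. Theorem 4.1 gives, at each critical point $x$, points $x_k\to x$ and positive functionals $\lambda_k$ of norm one such that $|d(\lambda_k\circ f)|(x_k)\to0$. If $P-P=Y$, this property characterizes the points which are critical for some choice of $P_0$. An analogue of (1) holds where no such sequences exist, and it holds everywhere if $P_0$ lies uniformly inside $P$. We deduce a Lagrange multiplier rule and a chain rule for the scalar weak slope. Merely continuous functions are treated through their epigraph.

The assumption on $Y$ is exact. For any normal cone and any $P_0$, the multiplier rule holds for all Lipschitz functions on complete metric spaces if and only if $Y$ is Asplund (Corollary 5.5). So it holds in $L^p(0,1)$ for $1<p<\infty$, where the cone has empty interior, and it fails in $L^\infty(0,1)$ and $C([0,1])$, where the interior is nonempty.

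Asplund spaces are known to be characterized by approximate multiplier rules for *minima* [10, 18]. Those rules rest on variational principles, whereas a critical point need not minimize anything. For constrained critical points in Banach spaces, multiplier rules in terms of generalized gradients go back to [9]. Here the domain has no linear structure, and the conclusion is stated through the weak slope itself. Since the weak slope of a locally Lipschitz function dominates the distance from zero to its Clarke gradient [8], our conclusion implies the one in Clarke's sense whenever the latter is defined.

We replace separation by an idea from repeated games. Blackwell [2] showed that a player who can force a vector payoff into each half-space containing a convex set can drive the average payoff to that set. We use scalar deformations as the moves, and select them by means of a convex potential, as in [13]. The Banach space version of Blackwell's theorem in [20] assumes a uniform law of large numbers for martingales. Here the steps have variable length and the potential is built during the play, which allows us to reach all Asplund spaces. The strategy also has to depend continuously on the initial point.

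Section 2 collects the definitions and the known results we need. Section 3 proves a Simultaneous deformation lemma, and Section 4 derives the multiplier rule and its consequences. Section 5 shows that the Asplund property is necessary.

## 2. Preliminaries

Throughout, $(X,d)$ is a complete metric space, $Y$ is a real Banach space and $f:X\to Y$ is continuous. Open and closed balls are denoted by $\mathrm B_\delta(x)$ and $\overline{\mathrm B}_\delta(x)$. We fix a closed convex cone $P\subset Y$. The symbol $P_0$ always denotes a nonempty closed convex subset of $P$ with $0\notin P_0$. For $\lambda\in Y^*$ we write $\lambda f=\lambda\circ f$, and we set
$$P^*=\{\lambda\in Y^*:\lambda\ge0\text{ on }P\},\qquad s(\lambda)=\inf_{P_0}\lambda .$$

**Definition 2.1** ([7]). The *weak slope* $|d_{P_0}f|(x)$ is the supremum of those $\sigma\ge0$ for which there are $\delta>0$ and a continuous $\mathcal H:\mathrm B_\delta(x)\times[0,\delta]\to X$ satisfying
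$$d(\mathcal H(\xi,t),\xi)\le t,\qquad f(\mathcal H(\xi,t))\in f(\xi)-\sigma tP_0-P .$$
The point $x$ is *critical* with respect to $P_0$ if $|d_{P_0}f|(x)=0$.

The choice $Y=\mathbb R$, $P=[0,+\infty[$, $P_0=[1,+\infty[$ gives the scalar weak slope $|dg|$, which is positively homogeneous in $g$. All these slopes are lower semicontinuous in $x$. Directly from the definition,
$$|d(\lambda f)|\ge s(\lambda)\,|d_{P_0}f|\quad\text{for }\lambda\in P^*\text{ with }s(\lambda)>0,\tag{2}$$
$$|d(g+h)|(x)\ge|dg|(x)-\ell\quad\text{if $h$ is $\ell$-Lipschitz near }x.\tag{3}$$

**Definition 2.2.** With the convention $\inf\emptyset=+\infty$, we set
$$\mu_{P_0}(f,x)=\sup_{\delta>0}\ \inf\{|d(\lambda f)|(\xi):\ \xi\in\mathrm B_\delta(x),\ \lambda\in P^*,\ s(\lambda)\ge1\},$$
$$\nu_P(f,x)=\sup_{\delta>0}\ \inf\{|d(\lambda f)|(\xi):\ \xi\in\mathrm B_\delta(x),\ \lambda\in P^*,\ \|\lambda\|=1\}.$$
We say that $f$ *admits multipliers* at $x$ if $\nu_P(f,x)=0$. This means that there are $x_k\to x$ and $\lambda_k\in P^*$ with $\|\lambda_k\|=1$ and $|d(\lambda_kf)|(x_k)\to0$.

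By (2) and lower semicontinuity, we always have
$$|d_{P_0}f|(x)\le\mu_{P_0}(f,x).\tag{4}$$

**Remark 2.3.** If $f$ is locally Lipschitz, (3) shows that $(\xi,\lambda)\mapsto|d(\lambda f)|(\xi)$ is lower semicontinuous for the norm of $Y^*$. If moreover $\dim Y<\infty$, then $f$ admits multipliers at $x$ if and only if $|d(\lambda f)|(x)=0$ for some $\lambda\in P^*\setminus\{0\}$.

In infinite dimension the sequences cannot be avoided, and equality in (4) needs some qualification.

**Example 2.4.** Let $X=c_0$, $Y=\ell^2$, $P=\ell^2_+$, $P_0=(1/n)_n+P$ and $f(x)=(x_n/n)_n$. For $\sigma t>0$, the inclusion $f(x')\in f(x)-\sigma tP_0-P$ means that $x'_n-x_n\le-\sigma t$ for every $n$. This is impossible in $c_0$, so every point is critical. On the other hand, $|d(\lambda f)|=\sum_n\lambda_n/n=s(\lambda)$ for $\lambda\in P^*$. Hence $\mu_{P_0}(f,x)=1$, and no $\lambda f$ with $\lambda\in P^*\setminus\{0\}$ has a critical point. The coordinate functionals show that $\nu_P(f,x)=0$.

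We shall use the scalar Quantitative deformation lemma in the following form.

**Lemma 2.5.** *Let $g:X\to\mathbb R$ be continuous, let $|dg|\ge\rho\ge0$ on $\overline{\mathrm B}_r(x)$, and let $\varepsilon>0$. Then there is a continuous $\eta:X\times[0,+\infty[\to X$ such that $d(\eta(\xi,t),\xi)\le t$ and*
$$d(\xi,x)+t\le r\implies g(\eta(\xi,t))\le g(\xi)-(\rho-\varepsilon)t .$$

*Proof.* If $\rho\le\varepsilon$, take $\eta(\xi,t)=\xi$. Otherwise apply [7, Theorem 3.2] with $S=\overline{\mathrm B}_r(x)$ and $\sigma=\rho-\varepsilon$. It gives a continuous $\eta$ with $d(\eta(\xi,t),\xi)\le t$, for which the stated decrease holds whenever $\eta(\xi,[0,t])\subset S$. □

Partitions of unity are always continuous, locally finite, and indexed like the open cover to which they are subordinate.

**Lemma 2.6.** *Let $K$ be a convex subset of a normed space and $\{O_z\}_{z\in K}$ an open cover of a metric space $M$. Assume that $\{z:m\in O_z\}$ is convex for each $m$. Then there is a continuous $\varphi:M\to K$ with $m\in O_{\varphi(m)}$ for each $m$.*

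*Proof.* Take $\varphi(m)=\sum_z\theta_z(m)z$, where $\{\theta_z\}$ is a subordinate partition of unity. □

For a nonempty convex set $K\subset Y$, the Hahn–Banach theorem gives
$$\operatorname{dist}(y,-K)=\sup\Big\{\lambda(y)+\inf_K\lambda:\ \|\lambda\|\le1\Big\}.\tag{5}$$

The space $Y$ is *Asplund* if each of its separable subspaces has a separable dual. Reflexive spaces are Asplund, and $Y\times\mathbb R$ is Asplund whenever $Y$ is. We need two classical theorems.

**Theorem 2.7** (Jayne and Rogers [23]; see also [24, Chapter I]). *Let $Y$ be Asplund. Every norm-to-weak\* upper semicontinuous multifunction from $Y$ to $Y^*$ with nonempty weak\* compact values has a selection which is the pointwise norm limit of a sequence of norm continuous maps.*

**Theorem 2.8** (Rodé [21]; see also [12]). *Let $V$ be a Banach space and let $K\subset V^*$ be weak\* compact and convex. Let $E\subset K$ be norm separable, and assume that every $v\in V$ attains its maximum over $K$ at some point of $E$. Then $K$ is the norm closed convex hull of $E$.*

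## 3. Simultaneous Deformation Lemma

In this section $Y$ is Asplund. Let $D\subset Y^*$ be nonempty, convex and weak\* compact, and put $\Phi(y)=\max_{\lambda\in D}\lambda(y)$. Given $\kappa>0$ and points $\zeta_0,\zeta_1,\dots$ of $D$, we define, for $0\le k\le\infty$,
$$\Psi_k(y)=\max_{\lambda\in D}\Big\{\lambda(y)-\kappa\sum_{n=0}^k2^{-n}\|\lambda-\zeta_n\|^2\Big\}.\tag{6}$$
The maximum exists by weak\* upper semicontinuity. The functions $\Psi_k$ are convex, have a common Lipschitz constant, and converge uniformly to $\Psi_\infty$. Moreover,
$$\Phi-2\kappa(\operatorname{diam}D)^2\le\Psi_{k+1}\le\Psi_k\le\Phi.\tag{7}$$

The first lemma chooses the $\zeta_n$ while a sequence is being revealed, in such a way that $\Psi_\infty$ is smooth at its limit. The construction of $V$ and $E$ in the proof follows Fabian and Godefroy [11] (see also [6, Theorem 2.3]). The penalty in (6) is of the type used in [3].

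**Lemma 3.1.** *There are norm continuous maps $\zeta_n:Y^{n+1}\to D$, $n\ge0$, with the following property. Let $\kappa>0$ and $y_n\to v$ in $Y$. Then the function $\Psi_\infty$ associated with the points $\zeta_n(y_0,\dots,y_n)$ is Fréchet differentiable at $v$, with derivative in $D$.*

*Proof.* Apply Theorem 2.7 to $\partial\Phi(y)=\{\lambda\in D:\lambda(y)=\Phi(y)\}$. We obtain continuous maps $J_i:Y\to Y^*$ converging pointwise in norm to a selection $J$ of $\partial\Phi$. After composing with a continuous retraction of $Y^*$ onto the closed convex set $D$, we may assume that $J_i(Y)\subset D$. By Lemma 2.6, there are also continuous maps $N_i:Y^*\to Y$ with $\|N_i(\lambda)\|\le1$ and $\lambda(N_i(\lambda))>\|\lambda\|-1/i$.

Let $\mathcal A$ and $\mathcal E$ be the smallest families of maps from $Y^{\mathbb N}$ into $Y$ and into $D$, respectively, such that:

- $\mathcal A$ contains the coordinate maps and is closed under rational linear combinations;
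- $\mathcal E$ is closed under rational convex combinations;
- $J_i\circ a\in\mathcal E$ and $N_i\circ(e-e')\in\mathcal A$ whenever $a\in\mathcal A$, $e,e'\in\mathcal E$ and $i\ge1$.

Both families are countable, and each member is a continuous function of finitely many coordinates. List $\mathcal E$ as $\zeta_0,\zeta_1,\dots$ in such a way that $\zeta_n$ depends only on $y_0,\dots,y_n$. This is achieved by repeating the map $J_1(y_0)$ as often as necessary.

Fix a sequence $\mathbf y=(y_n)$ converging to $v$, and write $\zeta_n$ for $\zeta_n(\mathbf y)$. Let $V$ and $E$ be the norm closures of $\{a(\mathbf y):a\in\mathcal A\}$ and of $\{\zeta_n:n\ge0\}$. Then $V$ is a closed subspace containing $v$, and $E$ is a separable closed convex subset of $D$. By continuity $J_i(V)\subset E$, whence $J(V)\subset E$. The maps $N_i$ ensure that
$$\|(\zeta-\zeta')|_V\|=\|\zeta-\zeta'\|\qquad\text{for all }\zeta,\zeta'\in E.\tag{8}$$
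Thus $E|_V$ is a separable, norm closed, convex subset of $D|_V$. Each $v'\in V$ attains its maximum over $D|_V$ at $J(v')|_V\in E|_V$. Theorem 2.8 yields $E|_V=D|_V$.

Put $q(\lambda)=\lambda(v)-\kappa\sum_{n}2^{-n}\|\lambda-\zeta_n\|^2$. Let $\lambda'$ maximize $q$ on $D$, and choose $\lambda^*\in E$ with $\lambda^*|_V=\lambda'|_V$. By (8) we have $\|\lambda^*-\zeta_n\|\le\|\lambda'-\zeta_n\|$ for every $n$, so $\lambda^*$ is also a maximizer.

For $\lambda\in D$, compare $q(\lambda^*)$ with $q((\lambda+\lambda^*)/2)$. The triangle inequality and the identity $\big(\frac{a+b}2\big)^2=\frac{a^2+b^2}2-\frac{(a-b)^2}4$ give
$$q(\lambda^*)-q(\lambda)\ge\frac\kappa2\sum_n2^{-n}\big(\|\lambda-\zeta_n\|-\|\lambda^*-\zeta_n\|\big)^2 .$$
Given $\beta>0$, choose $n$ with $\|\lambda^*-\zeta_n\|\le\beta/4$. Then $\|\lambda-\lambda^*\|\ge\beta$ implies $q(\lambda^*)-q(\lambda)\ge c_\beta:=\kappa2^{-n}\beta^2/8$. Therefore
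$$\begin{aligned}0\le\Psi_\infty(v+h)-\Psi_\infty(v)-\lambda^*(h)&=\max_{\lambda\in D}\{q(\lambda)-q(\lambda^*)+(\lambda-\lambda^*)(h)\}\\&\le\max\{\beta\|h\|,\ \|h\|\operatorname{diam}D-c_\beta\}.\end{aligned}$$
The last expression equals $\beta\|h\|$ for all small $h\in Y$. □

The next result exchanges two quantifiers: if each $\lambda f$ can be deformed at a given rate, then a single deformation almost achieves all these rates.

**Theorem 3.2 (Simultaneous deformation lemma).** *Let $Y$ be Asplund and let $f$ be Lipschitz on $\overline{\mathrm B}_{2\delta}(x)$. Let $D\subset Y^*$ be nonempty, convex and weak\* compact, and let $W\subset Y$ be nonempty and bounded. Assume that*
$$|d(\lambda f)|(\xi)\ge\lambda(w)\qquad\text{for all }\xi\in\overline{\mathrm B}_{2\delta}(x),\ \lambda\in D,\ w\in W .$$
*Then, for every $\varepsilon>0$, there is a continuous $\mathcal H:\mathrm B_\delta(x)\times W\times[0,\delta]\to X$ such that:*

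*(i) $d(\mathcal H(\xi,w,t),\xi)\le t$;*

*(ii) $\lambda\big(f(\mathcal H(\xi,w,t))-f(\xi)+tw\big)\le\varepsilon t$ for every $\lambda\in D$.*

*Proof.* It suffices to obtain (ii) with $4\varepsilon$ in place of $\varepsilon$. Let $\ell$ exceed the sum of $\sup_W\|w\|$ and the Lipschitz constant of $f$ on $\overline{\mathrm B}_{2\delta}(x)$. For $\lambda\in D$, apply Lemma 2.5 to $\lambda f$ with $\rho=\max\{0,\sup_W\lambda\}$, and call the resulting map $\eta_\lambda$. If $d(\xi,x)+t\le2\delta$ and $w\in W$, then
$$h=f(\eta_\lambda(\xi,t))-f(\xi)+tw\quad\text{satisfies}\quad\|h\|\le\ell t,\quad\lambda(h)\le\varepsilon t.\tag{9}$$

Fix a linear order on $D$ and a number $\kappa>0$ with $2\kappa(\operatorname{diam}D)^2\le\varepsilon$. Fix also a sequence $(r_k)$ in $\{1,\frac12,\frac13,\dots\}$ which takes each of these values infinitely often. Let $M=\mathrm B_\delta(x)\times W\times\,]0,\delta]$, with points $m=(\xi,w,t)$.

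We construct continuous maps $\gamma_k:M\to X$ and $\tau_k:M\to[0,1]$, starting from $\gamma_0(m)=\xi$ and $\tau_0=0$. Put
$$y_k(m)=\frac{f(\gamma_k(m))-f(\xi)}t+\tau_k(m)w .$$
Let $\Psi^m_k$ be the function (6) associated with the points $\zeta_n(y_0(m),\dots,y_n(m))$, $n\le k$, of Lemma 3.1. We require that
$$d(\gamma_{k+1}(m),\gamma_k(m))\le t\big(\tau_{k+1}(m)-\tau_k(m)\big),\tag{10}$$
$$\Psi_k^m(y_k(m))\le3\varepsilon\tau_k(m).\tag{11}$$
Since $y_0=0$, inequality (11) holds for $k=0$ by (7).

*The recursive step.* Suppose that the maps are defined up to index $k$. Set
$$e_k(m,\lambda)=\frac1{r_k}\sup_{\|h\|\le\ell r_k}\big\{\Psi^m_k(y_k(m)+h)-\Psi_k^m(y_k(m))-\lambda(h)\big\},$$
and $e_k(m)=\inf_{\lambda\in D}e_k(m,\lambda)$. The quantity $\Psi^m_k(y_k(m)+h)$ is continuous in $m$, uniformly with respect to $h$. Hence the functions $e_k(\cdot,\lambda)$ are equicontinuous, and $e_k$ is continuous. The open sets
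$$O_\lambda=\{m:e_k(m,\lambda)<2\varepsilon\}\quad(\lambda\in D),\qquad O_*=\{m:e_k(m)>\varepsilon\}$$
cover $M$. Let $\{\theta_\lambda\}\cup\{\theta_*\}$ be a subordinate partition of unity.

Given $m$, let $\lambda_1<\dots<\lambda_N$ be the elements of $D$ with $\theta_\lambda(m)>0$, where possibly $N=0$. Put
$$a_j=\theta_{\lambda_j}(m)\,r_k\,(1-\tau_k(m)),\qquad\xi_0=\gamma_k(m),\qquad\xi_j=\eta_{\lambda_j}(\xi_{j-1},ta_j),$$
$$\gamma_{k+1}(m)=\xi_N,\qquad\tau_{k+1}(m)=\tau_k(m)+\sum_ja_j\le1 .$$
This way of composing deformations comes from [5]. The new maps are continuous, because the partition is locally finite and each $\eta_\lambda(\cdot,0)$ is the identity. Inequality (10) is clear.

Since $d(\xi_{j-1},x)+ta_j\le\delta+t\tau_{k+1}(m)\le2\delta$, we may apply (9). The vectors $h_j=(f(\xi_j)-f(\xi_{j-1}))/t+a_jw$ therefore satisfy
$$\|h_j\|\le\ell a_j,\qquad\lambda_j(h_j)\le\varepsilon a_j,\qquad y_{k+1}=y_k+\sum_jh_j .$$
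Discard the indices with $a_j=0$. Then $y_{k+1}$ is a convex combination of the points $y_k+(r_k/a_j)h_j$, with weights $a_j/r_k$, and of $y_k$, with the remaining weight. As $m\in O_{\lambda_j}$, convexity gives
$$\Psi^m_k(y_{k+1})-\Psi^m_k(y_k)\le\sum_j\big(\lambda_j(h_j)+2\varepsilon a_j\big)\le3\varepsilon(\tau_{k+1}-\tau_k).$$
Since $\Psi^m_{k+1}\le\Psi^m_k$, inequality (11) holds for $k+1$.

*The process does not stall.* Fix $m$. We claim that $\tau_k(m)\to1$. The sequence $(\tau_k(m))$ is nondecreasing, so $(\gamma_k(m))$ converges by (10). Hence $y_k(m)$ tends to some $v$. By Lemma 3.1, there are $\lambda^*\in D$ and $r\in\{1,\frac12,\frac13,\dots\}$ such that
$$\Psi^m_\infty(v+h)-\Psi^m_\infty(v)-\lambda^*(h)\le\varepsilon r/2\qquad\text{for }\|h\|\le\ell r .$$
Now $\Psi_k^m(y_k(m)+\cdot)\to\Psi^m_\infty(v+\cdot)$ uniformly. Thus $e_k(m)\le\varepsilon$ for every large $k$ with $r_k=r$. At each of these infinitely many steps $\theta_*(m)=0$, so that
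$$1-\tau_{k+1}(m)=(1-r)(1-\tau_k(m)).$$
The claim follows.

*Conclusion.* Let $\mathcal H(m)=\lim_k\gamma_k(m)$. By (10),
$$d(\mathcal H(m),\gamma_k(m))\le t(1-\tau_k(m)).$$
For $k=0$ this is (i). Given a point of $M$, the right hand side can be made arbitrarily small on a neighborhood of it, by choosing $k$ large and using the continuity of $\tau_k$. Hence $\mathcal H$ is continuous on $M$. By (i), it extends continuously by $\mathcal H(\xi,w,0)=\xi$. Finally, (7) and (11) give $\Phi(y_k(m))\le4\varepsilon$. Letting $k\to\infty$, we obtain (ii) with $4\varepsilon$. □

The first consequence reverses (4), for any cone, up to an arbitrarily small error.

**Corollary 3.3.** *Let $Y$ be Asplund, $f$ locally Lipschitz and $0<\sigma<\mu_{P_0}(f,x)$. For every $\varepsilon>0$ there are $\delta>0$ and a continuous $\mathcal H:\mathrm B_\delta(x)\times[0,\delta]\to X$ such that*
$$d(\mathcal H(\xi,t),\xi)\le t,\qquad\operatorname{dist}\big(f(\mathcal H(\xi,t))-f(\xi),\,-\sigma tP_0-P\big)\le\varepsilon t .$$

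*Proof.* By homogeneity, there is a ball around $x$ on which $|d(\lambda f)|\ge\sigma s(\lambda)$ for all $\lambda\in P^*$. Apply Theorem 3.2 to $(f,0):X\to Y\times\mathbb R$, with $W=\{(0,1)\}$ and
$$D=\{(\lambda,a):\ \lambda\in P^*,\ \|\lambda\|\le1,\ 0\le a\le\sigma\lambda(p)\text{ for all }p\in P_0\}.$$
For $\lambda\in P^*$ with $\|\lambda\|\le1$ we get
$$\lambda\big(f(\mathcal H(\xi,t))-f(\xi)\big)+\sigma ts(\lambda)\le\varepsilon t .$$
Now use (5) with $K=\sigma tP_0+P$, noting that $\inf_K\lambda=-\infty$ when $\lambda\notin P^*$. □

In the absence of multipliers, errors can be corrected by an iteration of Lyusternik–Graves type.

**Corollary 3.4.** *Let $Y$ be Asplund, $f$ locally Lipschitz and $0<c<\nu_P(f,x)$. Then there is a continuous map $S$, from a neighborhood of $(x,0)$ in $X\times Y$ into $X$, such that*
$$d(S(\xi,v),\xi)\le\frac2c\|v\|,\qquad f(S(\xi,v))\in f(\xi)+v-P .$$

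*Proof.* Choose $\delta$ so that, on $\overline{\mathrm B}_{2\delta}(x)$, the function $f$ is Lipschitz and $|d(\lambda f)|\ge c\|\lambda\|$ for all $\lambda\in P^*$. Apply Theorem 3.2 with $D=\{\lambda\in P^*:\|\lambda\|\le1\}$, $W=\overline{\mathrm B}_c(0)$ and $\varepsilon=c/4$. For $\xi\in\mathrm B_\delta(x)$ and $0<\|v\|\le c\delta$, put
$$S_1(\xi,v)=\mathcal H\big(\xi,-cv/\|v\|,\|v\|/c\big).$$
By (5), the vector $f(\xi)+v-f(S_1(\xi,v))$ has distance at most $\|v\|/4$ from $P$. Lemma 2.6 gives a continuous $p(\xi,v)\in P$ such that
$$T(\xi,v):=f(\xi)+v-f(S_1(\xi,v))-p(\xi,v)$$
has norm less than $\|v\|/2$. Extend both maps continuously by $S_1(\xi,0)=\xi$ and $T(\xi,0)=0$.

Start from $(\xi_0,v_0)=(\xi,v)$ with $d(\xi,x)<\delta/2$ and $\|v\|<c\delta/4$. Define $\xi_{n+1}=S_1(\xi_n,v_n)$ and $v_{n+1}=T(\xi_n,v_n)$. By induction, $\xi_n\in\mathrm B_\delta(x)$ and
$$\|v_n\|\le2^{-n}\|v\|,\qquad d(\xi_{n+1},\xi_n)\le2^{-n}\|v\|/c,\qquad f(\xi_n)+v_n\in f(\xi)+v-P .$$
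So $\xi_n$ converges uniformly with respect to $(\xi,v)$. Since $P$ is closed, the limit $S(\xi,v)$ has the required properties. □

## 4. The Multiplier Rule

We can now prove the main result.

**Theorem 4.1.** *Let $X$ be a complete metric space, $Y$ an Asplund space, $P\subset Y$ a closed convex cone, $f:X\to Y$ locally Lipschitz and $x\in X$.*

*(a) If $x$ is critical with respect to some $P_0$, then $f$ admits multipliers at $x$.*

*(b) Assume that $f$ does not admit multipliers at $x$, or that $P_0+\mathrm B_\rho(0)\subset P$ for some $\rho>0$. Then*
$$|d_{P_0}f|(x)=\mu_{P_0}(f,x).$$

*(c) If $P-P=Y$ and $f$ admits multipliers at $x$, then $x$ is critical with respect to some $P_0$ of the form $p_0+P$.*

*Proof.* (a) Suppose that $0<c<\nu_P(f,x)$, and let $S$ be given by Corollary 3.4. Take $p_0\in P_0$ and $\sigma=c/(2\|p_0\|)$. The map $\mathcal H(\xi,t)=S(\xi,-\sigma tp_0)$ shows that $|d_{P_0}f|(x)\ge\sigma>0$.

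(b) Suppose first that $\nu_P(f,x)>0$, and take $c$ and $S$ as above. Let $0<\sigma<\mu_{P_0}(f,x)$ and $\varepsilon>0$, and let $\mathcal H$ be given by Corollary 3.3. By Lemma 2.6 there is a continuous map $k(\xi,t)\in\sigma P_0+P$, defined for $t>0$, such that
$$v(\xi,t):=f(\xi)-f(\mathcal H(\xi,t))-tk(\xi,t)$$
has norm less than $2\varepsilon t$. Set $v(\xi,0)=0$.

The map $\mathcal K(\xi,t)=S(\mathcal H(\xi,t),v(\xi,t))$ is defined and continuous for $\xi$ near $x$ and small $t\ge0$. It satisfies
$$d(\mathcal K(\xi,t),\xi)\le(1+4\varepsilon/c)t,\qquad f(\mathcal K(\xi,t))\in f(\xi)-\sigma tP_0-P .$$
Rescaling $t$, we find $|d_{P_0}f|(x)\ge\sigma/(1+4\varepsilon/c)$. Since $\varepsilon$ and $\sigma$ are arbitrary, equality holds in (4).

Suppose now that $\nu_P(f,x)=0$ and $P_0+\mathrm B_\rho(0)\subset P$. Then $s(\lambda)\ge\rho\|\lambda\|$ on $P^*$, so $\rho\,\mu_{P_0}(f,x)\le\nu_P(f,x)=0$. Both sides of (4) vanish.

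(c) Let $x_k$ and $\lambda_k$ be as in Definition 2.2, and put $a_k=|d(\lambda_kf)|(x_k)$. The functionals $\lambda_k/(a_k+1/k)$ are unbounded in norm. By the Banach–Steinhaus theorem and the assumption $P-P=Y$, they are unbounded at some $p_0\in P$. Along a subsequence, $\lambda_k(p_0)>0$ and $a_k/\lambda_k(p_0)\to0$. For $P_0=p_0+P$ we have $s(\lambda_k)=\lambda_k(p_0)$. Hence $0\notin P_0$ and $\mu_{P_0}(f,x)=0$, and (4) concludes the proof. □

Under these assumptions on $f$ and $Y$, assertion (a) applies to all the points produced by the min–max theorems of [7].

**Corollary 4.2.** *Let $f:X\to\mathbb R^n$ be locally Lipschitz, $P=\mathbb R^n_+$ and $P_0=(1,\dots,1)+P$. Then (1) holds at every $x\in X$.*

*Proof.* Here $s(\lambda)=\sum_i\lambda_i$ on $P^*=\mathbb R^n_+$. By homogeneity, Remark 2.3 and the compactness of the simplex, $\mu_{P_0}(f,x)$ is the right hand side of (1). Apply Theorem 4.1(b). □

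Cones with empty interior matter even in finite dimension, because they encode equality constraints. The cone $Q$ below may be $\{0\}$.

**Corollary 4.3.** *Let $Z$ be Asplund and $Q\subset Z$ a closed convex cone. Let $g_0:X\to\mathbb R$ and $g:X\to Z$ be locally Lipschitz, and let $x$ be a critical point of the restriction of $g_0$ to $g^{-1}(-Q)$. Then there are $x_k\to x$ in $X$, $a_k\ge0$ and $\lambda_k\in Q^*$ such that*
$$a_k+\|\lambda_k\|=1,\qquad|d(a_kg_0+\lambda_kg)|(x_k)\to0 .$$
*If $\dim Z<\infty$, then $|d(ag_0+\lambda g)|(x)=0$ for some nonzero $(a,\lambda)\in[0,+\infty[\,\times Q^*$.*

*Proof.* Take $Y=\mathbb R\times Z$ with the maximum norm, $f=(g_0,g)$, $P=[0,+\infty[\,\times Q$ and $P_0=(1,0)+P$. A map $\mathcal H$ as in Definition 2.1 preserves $g^{-1}(-Q)$ and decreases $g_0$ at rate $\sigma$. Hence $|d_{P_0}f|(x)=0$. Apply Theorem 4.1(a) and Remark 2.3. □

**Corollary 4.4.** *Let $f:X\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $\partial g$ be Clarke's generalized gradient. Then*
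$$|d(g\circ f)|(x)\ge\min\{|d(\lambda f)|(x):\lambda\in\partial g(f(x))\}.$$

*Proof.* Let $\sigma>0$ be less than the minimum. By Remark 2.3 and compactness, there is a ball around $x$ on which $f$ is $\ell$-Lipschitz for some $\ell$, and $|d(\lambda f)|\ge\sigma$ for all $\lambda\in\partial g(f(x))$. Apply Theorem 3.2 to $(f,0)$, with $D=\partial g(f(x))\times\{1\}$ and $W=\{(0,\sigma)\}$. The increment $h=f(\mathcal H(\xi,t))-f(\xi)$ then satisfies $\lambda(h)\le-(\sigma-\varepsilon)t$ for all $\lambda\in\partial g(f(x))$.

Let $(\xi,t)$ be close to $(x,0)$. By Lebourg's mean value theorem and the upper semicontinuity of $\partial g$ (see [4]), the corresponding increment of $g\circ f$ equals $\lambda'(h)$ for some $\lambda'$ within $\varepsilon$ of $\partial g(f(x))$. It is therefore at most $-(\sigma-\varepsilon-\varepsilon\ell)t$. Since $\varepsilon$ is arbitrary, the assertion follows. □

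When $f$ is only continuous, we pass to the epigraph, as is done for scalar functions in [8]. The set
$$\operatorname{epi}f=\{(\xi,y)\in X\times Y:y\in f(\xi)+P\}$$
is complete for the metric $\max\{d(\xi,\xi'),\|y-y'\|\}$. The function $\mathcal G_f(\xi,y)=y$ is Lipschitz on it.

**Corollary 4.5.** *Let $Y$ be Asplund and $f:X\to Y$ continuous. If $x$ is critical for $f$ with respect to some $P_0$, then $\mathcal G_f$ admits multipliers at $(x,f(x))$. The converse holds if $P-P=Y$.*

*Proof.* Let $\mathcal K$ satisfy Definition 2.1 for $\mathcal G_f$ at $(x,f(x))$. Then the first component of $\mathcal K((\xi,f(\xi)),t)$ satisfies it for $f$ at $x$, with the same $\sigma$. So criticality passes from $f$ to $\mathcal G_f$.

Conversely, let $P_0=p_0+P$, and let $\mathcal H$ satisfy Definition 2.1 for $f$ with $0<\sigma\le1/\|p_0\|$. Then $((\xi,y),t)\mapsto(\mathcal H(\xi,t),y-\sigma tp_0)$ satisfies it for $\mathcal G_f$. So, for such $P_0$, criticality passes from $\mathcal G_f$ to $f$. Now apply Theorem 4.1(a) and (c) to $\mathcal G_f$. □

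## 5. Necessity of the Asplund Property

In this section $P$ is *normal*. We use this property in its equivalent dual form $P^*-P^*=Y^*$, which holds for the positive cone of every Banach lattice. We fix $P_0$ and a point $p_0\in P_0$.

The counterexample has an analytic and a topological ingredient. The first one is the classical construction of a rough convex function on a non-Asplund space (see [19, 24]), carried out inside $P^*$. For $n\ge1$, consider the weak\* compact set
$$D_n=\{\lambda\in P^*:\ \lambda(p_0)=1,\ s(\lambda)\ge1/n,\ \|\lambda\|\le n\}.$$

**Lemma 5.1.** *Assume that $Y$ is not Asplund. Then there are $n\ge1$, $b\in\,]0,1]$ and a nonempty set $A\subset D_n$ with the following property. If $\Phi(y)=\sup_{\lambda\in A}\lambda(y)$ and $\zeta\in Y^*$, then $F=\zeta-\Phi$ satisfies*
$$\forall y\in Y,\ \forall t>0,\ \exists z\in Y:\qquad\|z-y\|\le t,\quad F(z)<F(y)-bt.\tag{12}$$

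*Proof.* Some element of $Y^*$ is at least $1$ on $P_0$. Writing it as a difference of elements of $P^*$, we find $\lambda_0\in P^*$ with $s(\lambda_0)\ge1$. For every $\lambda\in P^*$, both $\lambda+\lambda_0$ and $\lambda_0$ are multiples of elements of $\bigcup_nD_n$. Hence this union spans $Y^*$.

Let $V$ be a separable closed subspace of $Y$ with nonseparable dual. Then some $D_n|_V$ is not norm separable. So, for some $b\in\,]0,1]$, it contains an uncountable set $T$ whose points have mutual distances greater than $4b$. The weak\* topology of $D_n|_V$ is compact and metrizable. After removing countably many points, we may therefore assume that $T$ has no weak\* isolated point. Let $K$ be the weak\* closure of $T$. Each nonempty relatively weak\* open subset of $K$ contains two points of $T$.

By Zorn's lemma, there is a minimal weak\* compact set $A\subset D_n$ with $A|_V=K$. Let $O$ be a nonempty relatively weak\* open subset of $A$. By minimality, $(A\setminus O)|_V$ is a proper compact subset of $K$, and $O|_V$ contains its complement in $K$. Hence $\operatorname{diam}O>4b$.

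Given $y$ and $t$, apply this to $O=\{\lambda\in A:\lambda(y)>\Phi(y)-bt\}$. There are $\lambda,\lambda'\in O$ and $h\in Y$ with $\|h\|\le t$ and $(\lambda-\lambda')(h)>4bt$. Then
$$\Phi(y+h)+\Phi(y-h)\ge\lambda(y+h)+\lambda'(y-h)>2\Phi(y)+2bt .$$
Thus one of the points $z=y\pm h$ satisfies (12). □

Condition (12) provides descent from each point, but no continuous choice of it. The topological ingredient makes such a choice possible.

Let $L$ be a compact connected polyhedron which has the integral homology of a point and is not simply connected. For instance, remove an open $3$-simplex from the Poincaré homology sphere. Such polyhedra are known to produce critical points which homology does not detect (see [1, Section 9]). Embed $L$ topologically in the unit sphere of a Euclidean space, and put
$$C=\{ru:r\ge0,\ u\in L\},\qquad C_1=\{u\in C:|u|\le1\}.$$

**Lemma 5.2.** *Let $N$ be a simplicial complex, possibly infinite, with geometric realization $|N|$. There is a map $R:|N|\times C_1\to|N|\times C_1$ which, for each closed simplex $\Sigma$ with vertex set $\Sigma^0$, restricts to a continuous retraction of $\Sigma\times C_1$ onto*
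$$A_\Sigma=(\Sigma^0\times C_1)\cup(\Sigma\times L).$$

*Proof.* For a vertex $z$ of $\Sigma$, the set $(\{z\}\times C_1)\cup(\Sigma\times L)$ is contractible. We obtain $A_\Sigma$ from it by attaching finitely many cones along copies of $L$. Since $L$ is connected, $A_\Sigma$ is simply connected by van Kampen's theorem. Since $L$ is acyclic, so is $A_\Sigma$, by the Mayer–Vietoris sequence. By the theorems of Hurewicz and Whitehead, the compact polyhedron $A_\Sigma$ is contractible, hence an absolute retract.

Define $R$ by induction on $\dim\Sigma$, starting with the identity over the vertices. Suppose that $R$ is defined on $\partial\Sigma\times C_1$. There it takes values in $A_\Sigma$, and it is the identity on $\partial\Sigma\times L$. Extend it by the identity to $\Sigma\times L$, and then to a continuous map from $\Sigma\times C_1$ into $A_\Sigma$. □

From now on $X=Y\times C$, with the complete metric $\|y-y'\|+|u-u'|$.

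**Lemma 5.3.** *Let $F:Y\to\mathbb R$ be $\ell$-Lipschitz and satisfy (12) with $b\in\,]0,1]$. Then $G(y,u)=F(y)-|u|$ satisfies $|dG|\ge b/(4\ell+8)$ on $X$.*

*Proof.* By (12), the open sets
$$O_z=\{(y,t):\|z-y\|<2t,\ F(z)<F(y)-bt\},\qquad z\in Y,$$
cover $Y\times\,]0,+\infty[$. Let $\{\theta_z\}$ be a subordinate partition of unity. Let $N$ be the abstract complex of all nonempty finite subsets of $Y$, and let $\theta(y,t)\in|N|$ have barycentric coordinates $\theta_z(y,t)$. Let $\omega:|N|\to Y$ be affine on each simplex and send the vertex $z$ to the point $z$.

For $t>0$, put
$$\hat u=\frac u{\max\{|u|,bt/2\}},\qquad(\theta',u')=R(\theta(y,t),\hat u),$$
$$\mathcal H((y,u),t)=\Big(\omega(\theta'),\ \big(|u|+(2\ell+1)t\big)u'\Big).$$
Locally $\theta$ takes values in a single simplex, so $\mathcal H$ is continuous.

The point $\theta'$ lies in the simplex spanned by the $z$ with $\theta_z(y,t)>0$. Hence $\|\omega(\theta')-y\|\le2t$. If $|u|\ge bt/2$, then $u'=\hat u\in L$, and the second coordinate moves by $(2\ell+1)t$. Otherwise it moves by at most $2|u|+(2\ell+1)t\le(2\ell+2)t$. So $\mathcal H$ moves each point by at most $(2\ell+4)t$, and it extends continuously by the identity at $t=0$.

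If $u'\in L$, then
$$G(\mathcal H((y,u),t))\le F(y)+2\ell t-|u|-(2\ell+1)t=G(y,u)-t .$$
If $u'\notin L$, then $|u|<bt/2$, and $\theta'$ is a vertex $z$ with $(y,t)\in O_z$. In this case
$$G(\mathcal H((y,u),t))\le F(z)<F(y)-bt\le G(y,u)-bt/2 .$$
Rescaling $t$ by the factor $2\ell+4$ gives the assertion. □

**Theorem 5.4.** *Assume that $Y$ is not Asplund and that $P$ is normal. For every $P_0$ there are a complete metric space $X$, a Lipschitz function $f:X\to Y$ and $c>0$ such that:*

*(a) $|d(\lambda f)|\ge c\|\lambda\|$ on all of $X$, for every $\lambda\in P^*$;*

*(b) $f$ has a critical point with respect to $P_0$.*

*Proof.* Take $n$, $b$, $A$ and $\Phi$ from Lemma 5.1. On $X=Y\times C$, define
$$f(y,u)=y-(\Phi(y)+|u|)\,p_0 .$$

(a) Let $\lambda\in P^*$ with $\|\lambda\|=1$, and put $a=\lambda(p_0)\ge0$. Then
$$\lambda f(y,u)=\lambda(y)-a(\Phi(y)+|u|).$$
The first term has weak slope $1$, and the second is $an$-Lipschitz. If $a\le1/(2n)$, then $|d(\lambda f)|\ge1/2$ by (3).

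Otherwise $\lambda f(y,u)=a(F(y)-|u|)$, where $F=\lambda/a-\Phi$ is $3n$-Lipschitz and satisfies (12). Lemma 5.3 gives
$$|d(\lambda f)|\ge\frac b{2n(12n+8)} .$$
By homogeneity, (a) holds with this last constant.

(b) We show that $(0,0)$ is critical. Since $\lambda(p_0)=1$ on $A$, we have $\Phi(f(y,u))=-|u|$. Assume that $\mathcal H$ satisfies Definition 2.1 at $(0,0)$, with some $\sigma,\delta>0$. For $u\in C_1$ and $t\in[0,\delta]$, let $h(u,t)\in C$ be the second component of $\mathcal H((0,\delta u/2),t)$.

Recall that $A\subset P^*$ and that $s\ge1/n$ on $A$. Applying $\Phi$ to the inclusion in Definition 2.1, we obtain
$$|h(u,t)|\ge\delta|u|/2+\sigma t/n .$$
Therefore $h/|h|$ maps the contractible set $(L\times[0,\delta])\cup(C_1\times\{\delta\})$ continuously into $L$. It sends $(u,0)$ to $u$ for each $u\in L$. Then $L$ is contractible, contrary to the fact that it is not simply connected. □

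At the critical point just found, $\nu_P\ge c$ and $\mu_{P_0}\ge c/\|p_0\|$. So both (a) and (b) of Theorem 4.1 fail. Combining the two theorems, we arrive at the announced characterization.

**Corollary 5.5.** *Let $P$ be a normal closed convex cone in a Banach space $Y$, and fix $P_0$. The following statements are equivalent:*

*(i) $Y$ is Asplund;*

*(ii) every Lipschitz function from a complete metric space into $Y$ admits multipliers at each of its critical points with respect to $P_0$.*

*In particular, for the usual positive cones, (ii) holds in $L^p(0,1)$ if and only if $1<p<\infty$. For a compact Hausdorff space $K$, it holds in $C(K)$ if and only if $K$ is scattered.*

The last two assertions follow from the known description of the Asplund spaces in these classes (see [24]).

Two questions are not settled here. For merely continuous $f$, Corollary 4.5 gives multipliers on the epigraph, and we have not decided whether the scalarizations of $f$ itself suffice. Moreover, the critical point in Theorem 5.4 is created by a fundamental group. It remains possible that Pareto minima, or critical points detected by homology, admit multipliers in a class of spaces wider than the Asplund one.
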